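\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSD}[1]{\mathbb{S}^{#1}_{+}}
\newcommand{\SOC}[1]{\mathbb{L}^{#1}}
\newcommand{\DU}{\Delta\mathcal{U}}
\newcommand{\DS}{\Delta\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp lower bounds for sums of symmetric uncertainty sets]
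{Sharp lower bounds for sums of symmetric uncertainty sets in robust
conic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how far the first order cost of robustness can be from additive
when centrally symmetric uncertainty sets are added in a strictly feasible
linear, second order cone or semidefinite program. For two sets and a unique
Lagrange multiplier with blocks of rank at most $d$, we determine all
possible triples of costs. The cost of the sum is then at least
$\frac12(1+\sqrt d-\sqrt{d-1})$ times the sum of the costs, and this is
attained for every $d$. For arbitrarily many sets, we find the best constant
exactly for linear and second order cone programs, and asymptotically in the
rank for semidefinite programs.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In robust optimization, a decision has to stay feasible for all data in an
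uncertainty set, and this protection is paid for in the objective value.
The errors in the data often have several sources, in which case the
uncertainty set is a sum of sets, one for each source. A general reference
is \cite{BGN09}.

Take a strictly feasible conic program
\begin{equation}\label{eq:nominal}
\min_x\; c^Tx\quad\text{s.t. }\ \bar Ax-\bar b\in Q,
\end{equation}
where $Q$ is a product of half lines, second order cones and semidefinite
cones. Pang \cite[Theorem 5.3]{Pan10} showed, under regularity and
compactness conditions, that protection against the perturbations of
$(\bar A,\bar b)$ in a set $\epsilon\DU$ raises the optimal value by
$\epsilon v(\DU)+o(\epsilon)$. Here $v(\DU)$ is the value of his tangential
problem. He also proved in \cite[Section 7]{Pan10} that
\begin{equation}\label{eq:subadd}
v(\DS_1+\DS_2)\le v(\DS_1)+v(\DS_2),
\end{equation}
with equality for nondegenerate linear programs, and gave examples where
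the inequality is strict. How much smaller can the left side be? In other
words, by how much can one overestimate the cost of robustness by pricing
each source separately?

We answer this question for centrally symmetric sets. Suppose
\eqref{eq:nominal} has a unique Lagrange multiplier, and that each of its
blocks has rank at most $d$. Theorem \ref{thm:main} describes exactly which
triples of values occur in \eqref{eq:subadd}, and gives
\[
v(\DS_1+\DS_2)\ge\frac{1+\sqrt d-\sqrt{d-1}}{2}\,\big[v(\DS_1)+v(\DS_2)\big].
\]
This constant is attained for every $d$, and $d=1$ is Pang's case of
equality. If either symmetry or uniqueness is dropped, only the trivial
constant $\frac12$ remains, already for $d=2$.

Theorem \ref{thm:many} treats arbitrarily many symmetric sets, and allows
the set of multipliers to have any dimension $r$. The best constant is
$\eta/(r+1)$, where $\eta=1$ for linear programs,
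$\eta=\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n+1}2))$ for second order
cones in $\R^{1+n}$, and $\eta=(1+o(1))(\log d)/d$ for semidefinite blocks
whose multipliers have maximal rank $d\to\infty$.

The paper is arranged as follows. Section \ref{sec:conic} recalls the
tangential problem, and Section \ref{sec:dual} reduces it by duality to two
model problems. We prove the main result in Section \ref{sec:main} and study
sums of many sets in Section \ref{sec:many}. The closest earlier results
concern circumradii \cite{GH12,BFGK17,AG25}, the matrix cube
\cite{BN02,HKMS19} and incompatible quantum measurements
\cite{DFK19,KO25,Zha26}. We compare with them, and say what we borrow, in
Remarks \ref{rem:earlier-two} and \ref{rem:earlier-many}.

\section{Robust conic programming}\label{sec:conic}

Let $\PSD d$ be the cone of real positive semidefinite $d\times d$ matrices,
with the trace inner product, so that $\PSD1$ is a half line. For $n\ge2$,
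let
\[
\SOC n:=\{(t,x)\in\R\times\R^n\mid |x|\le t\}.
\]
Throughout the paper, $Q=Q_1\times\cdots\times Q_J$ is a product of such
cones, and is therefore self-dual. We assume that $c\ne0$, that
\eqref{eq:nominal} has an optimal solution $\bar x$, and that
$\bar Ax'-\bar b\in\intr Q$ for some $x'$.

Write $T$ for the tangent cone of $Q$ at $\bar A\bar x-\bar b$. Its dual
cone $T^*=Q\cap\{\bar A\bar x-\bar b\}^\perp$ is a face of $Q$. The vector
$\gamma':=x'-\bar x$ satisfies $\bar A\gamma'\in\intr T$, which is the
constraint qualification used in \cite{Pan10}.

\begin{defn}
(Tangential problem \cite{Pan10}) An \emph{uncertainty set} is a compact
convex set $\DU$ of pairs $(\Delta A,\Delta b)$ that contains the origin. It
is \emph{symmetric} if $\DU=-\DU$. The value of the \emph{tangential
problem} is
\[
v(\DU):=\inf_\gamma\big\{c^T\gamma\mid
\bar A\gamma+(\Delta A)\bar x-\Delta b\in T
\text{ for all }(\Delta A,\Delta b)\in\DU\big\}.
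\]
\end{defn}

The function $v$ is monotone under inclusion, and it satisfies
\eqref{eq:subadd} because $T$ is a convex cone. Our lower bounds depend on
the program only through its multipliers.

\begin{defn}
(Multipliers and their ranks) The set of \emph{multipliers} is
$\Lambda:=\{y\in T^*\mid\bar A^Ty=c\}$. By strict feasibility it is
nonempty, compact and convex. To each nonzero block $y_j\in Q_j$ of a
multiplier we attach a \emph{model cone}:
\begin{itemize}
\item $\PSD d$ if $y_j$ is a matrix of rank $d$;
\item $\PSD1$ if $y_j$ lies on the boundary of $Q_j=\SOC n$;
\item $\SOC n$ if $y_j$ lies in the interior of $Q_j=\SOC n$.
\end{itemize}
The \emph{rank} of $\PSD d$ is $d$, and that of $\SOC n$ is $2$. A nonzero
block has the rank of its model cone, and a zero block has rank $0$.
\end{defn}

\begin{defn}
(Model problems) For $K=\PSD d$, put $e:=I$ and $\bar P:=I/d$, and call the
matrices $uu^T$ with $|u|=1$ \emph{atoms}. For $K=\SOC n$, put
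$e:=\bar P:=(1,0)$, and call the vectors $(1,u)$ with $|u|=1$ atoms. For a
compact convex set $S\ni0$ in the span of $K$, the \emph{model problem} is
\begin{equation}\label{eq:model}
\nu(S):=\min_Z\{\ip{\bar P}{Z}\mid Z-S\subset K\}.
\end{equation}
\end{defn}

The minimum is attained since $\bar P\in\intr K$. The atoms generate $K$,
and $\ip Pe=\ip{\bar P}e=1$ for each atom $P$. Let
$h_S(P):=\max_{B\in S}\ip PB$. Taking $Z$ to be a multiple of $e$ gives
\begin{equation}\label{eq:upper}
\nu(S)\le\max\{h_S(P)\mid P\text{ is an atom}\}.
\end{equation}
For $K=\PSD d$, the right side is the largest eigenvalue of any matrix in
$S$.

\begin{example}\label{exa:model}
(Model problems are tangential problems) The program
$\min\{\ip{\bar P}X\mid X\in K\}$ has the solution $0$ and the unique
multiplier $\bar P$. For $\DU=\{0\}\times S$, its tangential problem is
\eqref{eq:model}. By homogeneity, the robust optimal value for
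$\epsilon\DU$ is exactly $\epsilon\nu(S)$, so an example for the model
problem is also an example for the robust problem at every $\epsilon>0$.

For $K=\SOC n$ and $C\subset\R^n$, the value $\nu(\{0\}\times C)$ is the
circumradius of $C$.
\end{example}

\section{Preliminaries in duality}\label{sec:dual}

The following formula is an instance of semi-infinite linear programming
duality. We include a proof.

\begin{prop}\label{pro:dual}
(Dual of the tangential problem) Let $\DU$ be an uncertainty set and
$S:=\{\Delta b-(\Delta A)\bar x\mid(\Delta A,\Delta b)\in\DU\}$. For
$y\in\Lambda$, let
\[
v_y(\DU):=\sup\Big\{\sum_a\ip{y_a}{s_a}\;\Big|\;
y_a\in Q,\ s_a\in S,\ \sum_ay_a=y\Big\},
\]
where the sums are finite. Then $y\mapsto v_y(\DU)$ is nonnegative and
concave, and $v(\DU)=\max_{y\in\Lambda}v_y(\DU)$. For some maximizing $y$,
the supremum is attained.
\end{prop}

\begin{proof}
Nonnegativity follows from $0\in S$, and concavity from scaling and
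concatenating decompositions. Since $T^*$ is a face of $Q$, all the $y_a$
lie in $T^*$. The tangential constraint reads $\bar A\gamma-S\subset T$, so
each feasible $\gamma$ satisfies
$c^T\gamma=\sum_a\ip{y_a}{\bar A\gamma}\ge\sum_a\ip{y_a}{s_a}$. Thus
$v:=v(\DU)\ge v_y(\DU)$. Large multiples of $\gamma'$ are feasible, so $v$
is finite.

Let $C$ be the convex cone generated by $(0,-1)$ and the points
\[
(\bar A^Tz,\ip zs),\qquad z\in T^*,\quad\ip z{\bar A\gamma'}=1,\quad s\in S.
\]
The generators form a compact set whose convex hull misses the origin, so
$C$ is closed. It remains to show that $(c,v)\in C$. If not, there is a pair
$(\gamma,\lambda)$ with $c^T\gamma<\lambda v$ and $p^T\gamma\ge\lambda t$
for all $(p,t)\in C$. Then $\lambda\ge0$ and
$\bar A\gamma-\lambda S\subset T$. If $\lambda=0$, this contradicts
$\Lambda\ne\emptyset$. If $\lambda>0$, then $\gamma/\lambda$ is feasible with
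value less than $v$, which is also impossible.
\end{proof}

In a model problem, call a random pair $(P,B)$ \emph{admissible for $S$} if
it takes finitely many values, $P$ is an atom, $B\in S$, and $\E P=\bar P$.
Apply Proposition \ref{pro:dual} to Example \ref{exa:model} and split each
$y_a$ into multiples of atoms. Pairing with $e$ shows that the coefficients
add up to $1$, so
\begin{equation}\label{eq:model-dual}
\nu(S)=\max\{\E\ip PB\mid(P,B)\text{ is admissible for }S\}.
\end{equation}

\begin{prop}\label{pro:reduce}
(Reduction to model problems) For each $y\in\Lambda$ there are linear maps
$M_j$ such that, for all uncertainty sets $\DU$,
\[
v_y(\DU)=\sum_{j:\,y_j\ne0}\nu_j(M_j\DU),
\]
where $\nu_j$ is the value \eqref{eq:model} for the model cone of $y_j$.
\end{prop}

\begin{proof}
Splitting each $y_a$ into its blocks shows that $v_y$ is the sum over $j$ of
the analogous suprema for $y_j$, $Q_j$ and the projection of $S$ onto the
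$j$th block. Zero blocks contribute nothing.

If $y_j$ is a matrix of rank $d$, write $y_j=\frac1dVV^T$, where $V$ has $d$
independent columns. The decompositions of $y_j$ in $Q_j$ are
$\sum_aVY_aV^T$ with $Y_a\in\PSD d$ and $\sum_aY_a=I/d$. So the supremum is
the model value of the image of the set under $s\mapsto V^TsV$. If $y_j$ is
on the boundary of $\SOC n$, it spans an extreme ray, and we use
$s\mapsto\ip{y_j}s$. If $y_j\in\intr\SOC n$, some positive multiple $G$ of a
Lorentz transformation maps $\SOC n$ onto itself and $(1,0)$ to $y_j$, and we
use $s\mapsto G^Ts$.
\end{proof}

\begin{rem}
(Quantum measurements) A decomposition of $I$ into positive semidefinite
matrices is a quantum measurement, and \eqref{eq:model-dual} is the duality
used in state discrimination. The failure of $\nu$ to be additive
corresponds to the incompatibility of measurements; see \cite{CHT19}.
\end{rem}

\section{Main result: The possible values for a sum of two sets}
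\label{sec:main}

The lower bound in Theorem \ref{thm:main} rests on the following lemma,
which compresses a model problem of any size to four $2\times2$ matrix
inequalities.

\begin{lem}\label{lem:two}
(Compression to order two) Let $S_1$ and $S_2$ be symmetric sets in a model
problem of rank at most $d$. Put $v_i:=\nu(S_i)$, $w:=\nu(S_1+S_2)$ and
$\kappa:=1/\sqrt d$. Then there are $\xi_1,\xi_2\in\R$ such that, for all
four choices of signs,
\begin{equation}\label{eq:LMI}
\begin{pmatrix}w&\kappa w\\ \kappa w&w\end{pmatrix}
\pm\begin{pmatrix}v_1&\kappa v_1\\ \kappa v_1&\xi_1\end{pmatrix}
\pm\begin{pmatrix}\xi_2&\kappa v_2\\ \kappa v_2&v_2\end{pmatrix}\succeq0.
\end{equation}
\end{lem}

\begin{proof}
Shrinking the off-diagonal entries of a $2\times2$ matrix preserves positive
semidefiniteness, so we may assume the rank is exactly $d$. For atoms $P$
and $P'$, define a number $\tau\in[0,1]$ and a product $P\circ P'$ by
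\begin{align*}
\tau&:=\tr(PP'), & P\circ P'&:=\tfrac12(PP'+P'P) &&\text{for }\PSD d,\\
\tau&:=\tfrac12(1+u^Tu'), & P\circ P'&:=\big(\tau,\tfrac12(u+u')\big)
&&\text{for }\SOC n,
\end{align*}
where $P=(1,u)$ and $P'=(1,u')$ in the second line. These expressions are
symmetric, and affine in each argument. When $P'$ is replaced by $\bar P$,
they become $1/d$ and $P/d$ respectively.

We claim that
\begin{equation}\label{eq:CS}
\ip{P\circ P'}X^2\le\tau\,\ip PX\,\ip{P'}X\quad\text{for all }X\in K.
\end{equation}
For $P=\psi\psi^T$ and $P'=\varphi\varphi^T$, the left side is
$\tau(\psi^TX\varphi)^2$, and \eqref{eq:CS} is the Cauchy--Schwarz
inequality. For $\SOC n$, let $X=(t,x)$ and $u_\pm:=\frac12(u\pm u')$. The
vectors $u_+$ and $u_-$ are orthogonal, with squared lengths $\tau$ and
$1-\tau$. The right side of \eqref{eq:CS} minus the left side is
\[
\tau(1-\tau)t^2-(1-\tau)(u_+^Tx)^2-\tau(u_-^Tx)^2
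\ge\tau(1-\tau)(t^2-|x|^2)\ge0.
\]

Since $d\tau\le(\frac{1+d\tau}2)^2$, it follows from \eqref{eq:CS} that the
linear map
\[
\Phi(X):=\begin{pmatrix}
\frac{1+d\tau}2\ip PX&\sqrt d\,\ip{P\circ P'}X\\[3pt]
\sqrt d\,\ip{P\circ P'}X&\frac{1+d\tau}2\ip{P'}X
\end{pmatrix}
\]
sends $K$ into $\PSD2$.

Now let $(P,B)$ and $(P',B')$ be independent pairs attaining
\eqref{eq:model-dual} for $S_1$ and $S_2$, and let $Z$ attain
\eqref{eq:model} for $S_1+S_2$. The sets are symmetric, so
$Z\pm B\pm B'\in K$, and
\[
\E\Phi(Z)\pm\E\Phi(B)\pm\E\Phi(B')\succeq0.
\]
Let $X$ be $Z$ or $B$. Averaging over $P'$ with $(P,B)$ fixed turns the
first row of $\Phi(X)$ into $\ip PX\,(1,\kappa)$. Similarly, if $X$ is $Z$
or $B'$, averaging over $P$ turns the second row into
$\ip{P'}X\,(\kappa,1)$. As $\E\ip PZ=\E\ip{P'}Z=w$, $\E\ip PB=v_1$ and
$\E\ip{P'}{B'}=v_2$, the three expectations have the form in \eqref{eq:LMI}.
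\end{proof}

\begin{thm}\label{thm:main}
(Sums of two symmetric uncertainty sets) Let $d\ge1$. Suppose
\begin{enumerate}
\item the program \eqref{eq:nominal} has a unique multiplier,
\item each block of this multiplier has rank at most $d$, and
\item $\DS_1$ and $\DS_2$ are symmetric uncertainty sets.
\end{enumerate}
Then $v_1:=v(\DS_1)$, $v_2:=v(\DS_2)$ and $w:=v(\DS_1+\DS_2)$ satisfy
\begin{gather}
\max(v_1,v_2)\le w\le v_1+v_2,\label{eq:trivial}\\
(v_1+v_2-w)^2\big[w^2-(v_1-v_2)^2\big]
\le4(d-1)v_1v_2(w-v_1)(w-v_2),\label{eq:region}\\
w\ge\theta_d\,(v_1+v_2),\quad\text{where }
\theta_d:=\tfrac12\big(1+\sqrt d-\sqrt{d-1}\big).\label{eq:theta}
\end{gather}
Conversely, every triple $(v_1,v_2,w)$ satisfying \eqref{eq:trivial} and
\eqref{eq:region} is realized by two symmetric polytopes in the model
problem for $\PSD d$. In particular $(1,1,2\theta_d)$ is realized, so
$\theta_d$ cannot be increased.
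\end{thm}

\begin{proof}
Steps 1 and 2 prove the inequalities, and steps 3 and 4 prove the converse.
We write
\[
\kappa:=1/\sqrt d,\qquad a_i:=w-v_i,\qquad D:=v_1+v_2-w.
\]

\textbf{Step 1: Proof of \eqref{eq:trivial} and \eqref{eq:region}.}

Monotonicity and \eqref{eq:subadd} give \eqref{eq:trivial}, so
$a_1,a_2,D\ge0$. By Propositions \ref{pro:dual} and \ref{pro:reduce}, the
triple $(v_1,v_2,w)$ is a sum of triples to which Lemma \ref{lem:two}
applies. The system \eqref{eq:LMI} is linear in $(v_1,v_2,w,\xi_1,\xi_2)$,
so it is solvable for our triple too. We now eliminate $\xi_1$ and $\xi_2$.
If $D=0$, then \eqref{eq:region} is clear, so assume $D>0$. Then $w>0$.

With $p:=a_1-\xi_2$ and $q:=a_2-\xi_1$, three of the matrices in
\eqref{eq:LMI} are
\[
\begin{pmatrix}p&-\kappa D\\-\kappa D&q\end{pmatrix},\
\begin{pmatrix}2a_1-p&\kappa(a_1+v_2)\\ \kappa(a_1+v_2)&2v_2+q\end{pmatrix},\
\begin{pmatrix}2v_1+p&\kappa(a_2+v_1)\\ \kappa(a_2+v_1)&2a_2-q\end{pmatrix}.
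\]
The first gives $p,q\ge0$ and $pq\ge\kappa^2D^2$. We use this bound on $pq$
in the determinants of the other two. Since $(a_1+v_2)^2=D^2+4a_1v_2$ and
$(a_2+v_1)^2=D^2+4a_2v_1$, we get
\begin{align*}
v_2p-a_1q&\le2(1-\kappa^2)a_1v_2-\kappa^2D^2,\\
v_1q-a_2p&\le2(1-\kappa^2)a_2v_1-\kappa^2D^2.
\end{align*}
Add these inequalities with weights $(v_1,a_1)$, and then with weights
$(a_2,v_2)$. Using $v_1v_2-a_1a_2=wD$ and $a_i+v_i=w$, and dividing by $w$,
we obtain
\begin{equation}\label{eq:pq}
Dp\le2(1-\kappa^2)a_1v_1-\kappa^2D^2,\qquad
Dq\le2(1-\kappa^2)a_2v_2-\kappa^2D^2.
\end{equation}
For $d=1$ this contradicts $D>0$. For $d\ge2$, multiply the two inequalities
in \eqref{eq:pq}, use $pq\ge\kappa^2D^2$ again, and divide by
$\kappa^2(1-\kappa^2)$. The result is
\[
D^2\big[D^2+2a_1v_1+2a_2v_2\big]\le4(d-1)a_1a_2v_1v_2.
\]
The bracket equals $w^2-(v_1-v_2)^2$, so this is \eqref{eq:region}.

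\textbf{Step 2: Proof of \eqref{eq:theta}.}

By scaling, we may assume $v_1+v_2=1$. Exchanging the two coordinates shows
that \eqref{eq:LMI} is solvable for $(v_2,v_1,w)$, and hence, by addition,
for $(1,1,2w)$. This triple satisfies \eqref{eq:trivial}, and the
elimination in step 1 used only \eqref{eq:trivial} and \eqref{eq:LMI}. So it
satisfies \eqref{eq:region}. With $2w=1+t$ and $t\in[0,1]$, that inequality
is $1-t^2\le2t\sqrt{d-1}$, or equivalently $t\ge\sqrt d-\sqrt{d-1}$. This
proves \eqref{eq:theta}, and also shows that $(1,1,2\theta_d)$ satisfies
\eqref{eq:region}.

\textbf{Step 3: Sets giving equality in \eqref{eq:region}.}

Let $d\ge2$ and $\delta\in(-1,1)$. In this step we define
\[
\rho:=\frac{1-\delta^2}d,\qquad w:=\sqrt{1-\rho},\qquad
m:=\sqrt{\delta^2+\rho},
\]
\[
v_1:=\tfrac12(1+\delta+w-m),\qquad v_2:=\tfrac12(1-\delta+w-m).
\]
Then $|\delta|\le m\le w<1$ and $v_1,v_2>0$. From $w^2+m^2=1+\delta^2$ we
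find
\[
D=1-m,\qquad 2a_1v_1=D(m-\delta),\qquad 2a_2v_2=D(m+\delta).
\]
So \eqref{eq:trivial} holds, and $4a_1a_2v_1v_2=D^2\rho$. Since
$w^2-(v_1-v_2)^2=(d-1)\rho$, there is equality in \eqref{eq:region}.

Let $\psi$ range over the standard basis of $\R^d$, and let $\varphi$ range
over $\{\pm1\}^d/\sqrt d$. Both $\psi\psi^T$ and $\varphi\varphi^T$ have
average $I/d$, and $(\psi^T\varphi)^2=1/d$ always. Put
$R_\psi:=2\psi\psi^T-I$, define $R_\varphi$ in the same way, and let
\[
B_\psi:=\frac{1+\delta}2R_\psi+\frac{w-m}2I,\qquad
B'_\varphi:=\frac{1-\delta}2R_\varphi+\frac{w-m}2I.
\]
Our sets are $S_1:=\conv\{\pm B_\psi\}$ and $S_2:=\conv\{\pm B'_\varphi\}$.
The spectral norm of $B_\psi$ is $v_1=\psi^TB_\psi\psi$, so $\nu(S_1)=v_1$ by
\eqref{eq:upper} and \eqref{eq:model-dual}. Likewise $\nu(S_2)=v_2$.

On the plane spanned by $\psi$ and $\varphi$, the maps $R_\psi$ and
$R_\varphi$ are reflections with
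$R_\psi R_\varphi+R_\varphi R_\psi=2(\frac2d-1)I$. On this plane, therefore,
\[
\Big(\frac{1+\delta}2R_\psi+\frac{1-\delta}2R_\varphi\Big)^2=m^2I,\qquad
\Big(\frac{1+\delta}2R_\psi-\frac{1-\delta}2R_\varphi\Big)^2=w^2I.
\]
So the eigenvalues of $B_\psi\pm B'_\varphi$ on the plane lie in
$\{w,w-2m,-w\}\subset[-w,w]$. If $d\ge3$, there is also an orthogonal
complement, on which the eigenvalues are $w-m-1$ and $-\delta$. These lie in
$[-w,w]$ too, because $3\rho\le1-\delta^2$ gives
\[
(1+m)^2\le2+2m^2=2+2\delta^2+2\rho\le4-4\rho=(2w)^2.
\]
By \eqref{eq:upper}, $\nu(S_1+S_2)\le w$.

\textbf{Step 4: All triples occur.}

Let $(v_1,v_2,w)$ satisfy \eqref{eq:trivial} and \eqref{eq:region}, and put
$S_0:=\conv\{\pm I\}$. Directly from \eqref{eq:model},
$\nu(S+tS_0)=\nu(S)+t$ for $t\ge0$. If $d=1$ or $v_1v_2=0$, then
$w=v_1+v_2$, and the sets $v_1S_0$ and $v_2S_0$ realize the triple.

Otherwise, for $D>0$, inequality \eqref{eq:region} says that
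\[
\frac{a_1}{a_1+v_2}\cdot\frac{a_2}{a_2+v_1}\cdot\frac1{D^2}
\ge\frac1{4(d-1)v_1v_2}.
\]
The left side increases strictly from $0$ to $\infty$ as $w$ goes from
$\max(v_1,v_2)$ to $v_1+v_2$. So the allowed values of $w$ form an interval
$[w_0,v_1+v_2]$, and $w_0$ is the only one giving equality in
\eqref{eq:region}.

The pair $(v_1,v_2)$ in step 3 is continuous in $\delta$, and tends to
$(1,0)$ and $(0,1)$ as $\delta\to\pm1$. After scaling, step 3 thus provides
sets with the prescribed values $\nu(S_i)=v_i$ and with
$\nu(S_1+S_2)\le w_0$. Equality holds by step 1. Finally, the sets
$(1-t)S_i+tv_iS_0$ for $t\in[0,1]$ still have the values $v_i$, and their
sum has the value $(1-t)w_0+t(v_1+v_2)$.
\end{proof}

In rank two, the theorem has a Pythagorean form.

\begin{cor}\label{cor:SOCP}
(Second order cone programming) Suppose $Q$ is a product of half lines and
second order cones, and the multiplier is unique. Then all symmetric
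uncertainty sets $\DS_1,\dots,\DS_k$ satisfy
\[
v(\DS_1+\cdots+\DS_k)^2\ge v(\DS_1)^2+\cdots+v(\DS_k)^2.
\]
\end{cor}

\begin{proof}
If $w^2=v_1^2+v_2^2$, then $D^2=2a_1a_2$ and $w^2-(v_1-v_2)^2=2v_1v_2$. Hence
$w_0=(v_1^2+v_2^2)^{1/2}$ for $d=2$. Now use induction on $k$.
\end{proof}

For $k\le n$, equality holds for orthogonal segments in $\{0\}\times\R^n$,
by Example \ref{exa:model}. We next look at the hypotheses of Theorem
\ref{thm:main}.

\begin{example}
(Uniqueness and symmetry are needed) The linear program in
\cite[Example 7.4]{Pan10} has a segment of multipliers, and its symmetric
uncertainty sets give $v_1=v_2=w>0$. For an example with a unique multiplier,
take the model problem for $\PSD2$ and the nonsymmetric sets
\begin{align*}
S_1&:=\conv\Big\{0,\begin{pmatrix}1&0\\0&-3\end{pmatrix},
\begin{pmatrix}-3&0\\0&1\end{pmatrix}\Big\},\\
S_2&:=\conv\Big\{0,\begin{pmatrix}-1&2\\2&-1\end{pmatrix},
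\begin{pmatrix}-1&-2\\-2&-1\end{pmatrix}\Big\}.
\end{align*}
Using the eigenvectors for the eigenvalue $1$ in \eqref{eq:model-dual} gives
$\nu(S_i)\ge1$. The sum of a nonzero vertex of $S_1$ and a nonzero vertex of
$S_2$ has largest eigenvalue $2\sqrt2-2<1$. So $\nu(S_1+S_2)\le1$ by
\eqref{eq:upper}, and again $v_1=v_2=w$.
\end{example}

\begin{rem}\label{rem:earlier-two}
(Earlier results on two sets) The constant $1/\sqrt2$ for circumradii is due
to Gonz\'alez Merino and Hern\'andez Cifre \cite{GH12}, and more summands are
treated in \cite{BFGK17}. This is the case of Corollary \ref{cor:SOCP} in
which there is one model cone and the sets lie in $\{0\}\times\R^n$.

The closest result for matrices that we know is by Designolle, Farkas and
Kaniewski \cite{DFK19}, who found the least generalized incompatibility
robustness of two measurements. Through \eqref{eq:model-dual}, it gives the
constant $\frac12(1+1/\sqrt d)$ for sets \emph{contained in} $\PSD d$.
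Translating a symmetric set by its optimal $Z$ moves it into $\PSD d$ and
doubles its value, so their result yields $w\ge(v_1+v_2)/\sqrt d$. This
agrees with \eqref{eq:theta} for $d\le2$. It is weaker for every $d\ge3$,
and follows from \eqref{eq:trivial} for $d\ge4$. The entries of our map
$\Phi$ are modeled on the terms of their joint measurement, and step 3 uses
a real substitute for their mutually unbiased bases. The additional idea
here is to keep the two uncontrolled entries $\xi_1$ and $\xi_2$, and to
eliminate them using the differences $B-B'$.
\end{rem}

\section{Addition of many uncertainty sets}\label{sec:many}

We now look for a constant that works for any number of sets, and we no
longer require the multiplier to be unique. The approach is to compare $\nu$
with an additive function.

\begin{defn}
(Mean value) In a model problem, let $\omega(S):=\E h_S(P)$, where $P$ is
the atom given by a uniformly distributed unit vector $u$. Let $\eta(K)$ be
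the infimum of $\omega(S)/\nu(S)$ over all symmetric compact convex sets
$S\ne\{0\}$.
\end{defn}

Support functions add, so $\omega(S_1+S_2)=\omega(S_1)+\omega(S_2)$. If
$Z-S\subset K$, then $h_S(P)\le\ip PZ$, and so $\omega\le\nu$. The cone
$\PSD1$ has only one atom, so $\eta(\PSD1)=1$. The next two lemmas deal with
the other model cones.

\begin{lem}\label{lem:SOC}
(Second order cones) For $n\ge2$ and $u$ uniform on the unit sphere of
$\R^n$,
\[
\eta(\SOC n)=\E|u_1|=\frac{\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}.
\]
\end{lem}

\begin{proof}
Let $\mu:=\E|u_1|$, whose value is standard. The segment
$\conv\{\pm(0,e_1)\}$ has $\nu=1$ and $\omega=\mu$. For the lower bound, let
$S$ be symmetric, and put $S':=\{(t,\mu x)\mid(t,x)\in S\}$. We show that
$\omega(S)\ge\nu(S')\ge\mu\nu(S)$.

Let $((1,U),(t,x))$ attain \eqref{eq:model-dual} for $S$. Both
$((1,U),(t,\mu x))$ and $((1,-U),-(t,\mu x))$ are admissible for $S'$. Hence
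$\nu(S')\ge|\E t|+\mu\,\E U^Tx\ge\mu\nu(S)$.

Next, let $Z=(\nu(S'),z)$ attain \eqref{eq:model} for $S'$. Let
$((1,u^a),(t_a,\mu x_a))$ be the values taken with positive probability by a
pair attaining \eqref{eq:model-dual} for $S'$. The two optimal values agree,
so $Z-(t_a,\mu x_a)\in\SOC n$ is orthogonal to $(1,u^a)$. It therefore
equals $\rho_a(1,-u^a)$ with $\rho_a\ge0$. For each $a$ and each unit vector
$u$,
\begin{equation}\label{eq:voronoi}
h_S(1,u)\ge t_a+x_a^Tu
=\nu(S')+\frac{z^Tu}\mu+\frac{\rho_a}\mu\big(\ip{u^a}u-\mu\big).
\end{equation}

Keep one index for each distinct $u^a$, and let $V_a$ be the set of unit
vectors $u$ for which $\ip{u^a}u$ is the largest of these inner products.
The sets $V_a$ partition the sphere up to a null set. The origin is in the
convex hull of the $u^a$, so $V_a$ lies in the hemisphere centered at $u^a$.
As $V_a$ is cut out by a convex cone containing $u^a$, it meets each meridian
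from $u^a$ in an arc $[0,\beta]$ with $\beta\le\pi/2$. The average of
$\cos\alpha$ with weight $\sin^{n-2}\alpha$ over $[0,\beta]$ is at least its
average over $[0,\pi/2]$, which is $\mu$. So the last term of
\eqref{eq:voronoi} has a nonnegative integral over $V_a$. Integrating
\eqref{eq:voronoi} over $V_a$ and summing over $a$ gives
$\omega(S)\ge\nu(S')$.
\end{proof}

For semidefinite cones we use three standard facts about a standard Gaussian
vector $g\in\R^d$. See \cite{Bog98} for the first two.
\begin{enumerate}
\item[(G1)] (Poincar\'e inequality) $\Var f(g)\le\E|\nabla f(g)|^2$ for
locally Lipschitz $f$ of polynomial growth.
\item[(G2)] If $\chi$ is bounded and even, and $\psi$, $\varphi$ are unit
vectors, then the covariance of $\chi(\psi^Tg)$ and $\chi(\varphi^Tg)$ is at
most $(\psi^T\varphi)^2\Var\chi(g_1)$. This holds because the Hermite
expansion of $\chi$ has no term of degree one.
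\item[(G3)] For $u=g/|g|$ and convex $f$, $\E f(du_1^2)\le\E f(g_1^2)$. This
is Jensen's inequality, as $\E[g_1^2\mid u]=du_1^2$.
\end{enumerate}

\begin{lem}\label{lem:PSD}
(Semidefinite cones) As $d\to\infty$,
\[
\eta(\PSD d)=\frac{\log d+O(\log\log d)}d.
\]
\end{lem}

\begin{proof}
For a symmetric set $S$, let $F(g):=\max_{B\in S}|g^TBg|$ and
$M:=\E F(g)=d\,\omega(S)$.

\textbf{Step 1: $\Var F(g)\le25M^2$.}

The seminorm $N(g):=\max_{B\in S}|Bg|$ has Lipschitz constant
$L:=\max_{B\in S}\|B\|$, and $N(g)\ge L|\psi^Tg|$ for some fixed unit vector
$\psi$. So $L\le\sqrt{\pi/2}\,\E N$, and (G1) gives
$\E N^2\le(1+\frac\pi2)(\E N)^2$. For an independent copy $g'$ of $g$ and
$B\in S$, polarization gives
\[
2|\ip{g'}{Bg}|\le F\Big(\frac{g+g'}{\sqrt2}\Big)+F\Big(\frac{g-g'}{\sqrt2}\Big).
\]
Average over $g'$, maximize over $B$, and average over $g$ to get
$\E N\le\sqrt{\pi/2}\,M$. Since $|\nabla F|\le2N$ almost everywhere, (G1)
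yields $\Var F\le\pi(2+\pi)M^2\le25M^2$.

\textbf{Step 2: The lower bound.}

Let a pair attaining \eqref{eq:model-dual} take the value
$(\psi_a\psi_a^T,B_a)$ with probability $\pi_a$. For $\ell>0$, let $p$ be
the probability that $g_1^2>\ell$. Let $\chi(s)$ be $1/p$ if $s^2>\ell$ and
$0$ otherwise, and put
\[
W:=\sum_a\pi_a\chi(\psi_a^Tg).
\]
Then $\E W=1$. By (G2) and $\sum_a\pi_a\psi_a\psi_a^T=I/d$,
\[
\Var W\le\frac1p\sum_{a,b}\pi_a\pi_b(\psi_a^T\psi_b)^2=\frac1{dp}.
\]
Step 1 and the Cauchy--Schwarz inequality give
$\E[WF]\le M+5M/\sqrt{dp}$.

Let $\lambda:=\E[\chi(g_1)(g_1^2-1)]$, and let $\phi$ be the standard normal
density. Integration by parts gives
$\lambda=2\sqrt\ell\,\phi(\sqrt\ell)/p$. The tail bound
$p\le2\phi(\sqrt\ell)/\sqrt\ell$ then shows that $\lambda\ge\ell$. Splitting
$g$ into its independent components along $\psi_a$ and $\psi_a^\perp$, we
find
\[
\E\big[\chi(\psi_a^Tg)\,g^TB_ag\big]=\tr B_a+\lambda\,\psi_a^TB_a\psi_a.
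\]
Now $F(g)\ge g^TB_ag$ and $\tr B_a=\E g^TB_ag\ge-M$, so
$\E[WF]\ge\ell\nu(S)-M$. Comparing the two bounds on $\E[WF]$ gives
\[
d\,\eta(\PSD d)\ge\frac{\ell}{2+5/\sqrt{dp}}.
\]
Choose $\ell=2\log d-5\log\log d$. As $p\sim2\phi(\sqrt\ell)/\sqrt\ell$, the
product $dp$ has order $(\log d)^2$. Hence
$d\,\eta(\PSD d)\ge\log d-\frac52\log\log d-O(1)$.

\textbf{Step 3: The upper bound.}

Let $t:=(\log d)/d$ and $S:=\conv\{\pm(e_ae_a^T-tI)\mid1\le a\le d\}$. Then
$\nu(S)\ge1-t$ by \eqref{eq:model-dual}. We have
$|u_a^2-t|\le t+(u_a^2-2t)_+$, and $g_1^2>s$ has probability at most
$\exp(-s/2)$. So (G3) gives
\[
\omega(S)\le t+\E(du_1^2-2\log d)_+
\le t+\int_{2\log d}^\infty\exp(-s/2)\,ds=\frac{\log d+2}d.
\]
Thus $\eta(\PSD d)\le(\log d+2)/(d-\log d)$.
\end{proof}

With these values in hand, we can state the result for general programs.

\begin{thm}\label{thm:many}
(Sums of many symmetric uncertainty sets) Let $r:=\dim\Lambda$, let $y$ be
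the centroid of $\Lambda$, and let $\eta$ be the least value of $\eta(K)$
over the model cones $K$ of the nonzero blocks of $y$.
\begin{enumerate}
\item[(a)] For all $k$ and all symmetric uncertainty sets
$\DS_1,\dots,\DS_k$,
\[
v(\DS_1+\cdots+\DS_k)\ge\frac{\eta}{r+1}\sum_{i=1}^kv(\DS_i).
\]
\item[(b)] For every $r\ge0$ and every model cone $K$, there is a program
with $\dim\Lambda=r$ and $\eta=\eta(K)$ for which (a) fails with any larger
constant.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Part (a):} By the Minkowski--Radon theorem on centroids (see
\cite{BF87}), for each $y'\in\Lambda$ there is $y''\in\Lambda$ with
$y=\frac1{r+1}y'+\frac r{r+1}y''$. The concavity and nonnegativity in
Proposition \ref{pro:dual} then give $v_y\ge v/(r+1)$. Let $\omega_j$ be the
mean value for the $j$th block. By Proposition \ref{pro:reduce},
\begin{align*}
v\Big(\sum_i\DS_i\Big)&\ge\sum_j\nu_j\Big(\sum_iM_j\DS_i\Big)
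\ge\sum_{i,j}\omega_j(M_j\DS_i)\\
&\ge\eta\sum_iv_y(\DS_i)\ge\frac\eta{r+1}\sum_iv(\DS_i).
\end{align*}

\textbf{Part (b):} Fix a symmetric set $S\ne\{0\}$ and $\delta>0$. The
orthogonal group acts on the model problem by $B\mapsto OBO^T$ or
$(t,x)\mapsto(t,Ox)$. This action preserves $\nu$ and is transitive on
atoms. Let $S_1,S_2,\dots$ be the images of $S$ under independent Haar
distributed elements. By the law of large numbers, almost surely
$\frac1k\sum_{i\le k}h_{S_i}(P)\to\omega(S)$ on a countable dense set of
atoms. These averages have a common Lipschitz constant, so the convergence
is uniform. By \eqref{eq:upper}, we can choose $k$ and the images so that
$\nu(S_1+\cdots+S_k)\le k(\omega(S)+\delta)$.

Consider the strictly feasible program
\[
\min_{t,X_0,\dots,X_r}t\quad\text{s.t. }\
t-\ip{\bar P}{X_j}\ge0,\quad X_j\in K\quad\text{for }0\le j\le r,
\]
whose solution is the origin. Its multipliers are
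$(\lambda_j,\lambda_j\bar P)_{j=0}^r$ with $\lambda_j\ge0$ and
$\sum_j\lambda_j=1$. So $\dim\Lambda=r$, and $\eta=\eta(K)$ because
$\eta(K)\le1$. Let $\DS_{ij}$ be the uncertainty set in which $\Delta A=0$,
the block of $\Delta b$ for the constraint $X_j\in K$ ranges over $S_i$, and
all other blocks vanish. Each of these $k(r+1)$ sets has the value $\nu(S)$,
while their sum has the value $\nu(S_1+\cdots+S_k)$. A valid constant is
therefore at most $(\omega(S)+\delta)/((r+1)\nu(S))$. Take the infimum over
$\delta$ and $S$.
\end{proof}

Between two sets and arbitrarily many, we can find the order of magnitude.
The next result shows that, up to an absolute factor, the trivial bound
$\nu(\sum_iS_i)\ge\max_i\nu(S_i)$ cannot be improved for $k\le d/\log d$.

\begin{prop}
(A given number of sets) For $d\ge2$ and $k\ge1$, let $\eta_{k,d}$ be the
largest number such that $\nu(\sum_iS_i)\ge\eta_{k,d}\sum_i\nu(S_i)$ for any
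$k$ symmetric sets in the model problem for $\PSD d$. Then
\[
\max\Big\{\frac1k,\ \eta(\PSD d)\Big\}\le\eta_{k,d}
\le26\Big(\frac1k+\frac{\log d}d\Big).
\]
\end{prop}

\begin{proof}
The lower bound follows from monotonicity and Theorem \ref{thm:many}. For
the upper bound, take independent Haar orthogonal matrices $O_1,\dots,O_k$,
and let $S_i$ be the convex hull of the matrices $\pm\psi\psi^T$, where
$\psi^T$ is a row of $O_i$. Then $\nu(S_i)=1$. By \eqref{eq:upper},
$\nu(\sum_iS_i)$ is at most the maximum of
$H(u):=\sum_i\|O_iu\|_\infty^2$ over unit vectors $u$.

For a fixed unit vector $u$, (G3) gives
\[
\E\exp\big(\tfrac d4\|O_iu\|_\infty^2\big)\le d\,\E\exp(g_1^2/4)
=\sqrt2\,d\le d^{3/2}.
\]
The sphere has a $\frac12$-net with at most $5^d$ points. For some choice of
the $O_i$, the sum of $\exp(\frac d4H)$ over the net is at most
$5^dd^{3k/2}$, so $H\le4\log5+6k(\log d)/d$ on the net. As $\sqrt H$ is a
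norm, the maximum of $H$ on the sphere is at most four times its maximum on
the net. The result follows from $16\log5<26$.
\end{proof}

\begin{rem}\label{rem:earlier-many}
(Earlier results on many sets) For sets in $\{0\}\times\R^n$, Lemma
\ref{lem:SOC} is Linhart's inequality between the mean width and the
circumradius \cite{Lin77}. The resulting sharp bound for circumradii of sums
is due to Ambrus and Grundbacher \cite{AG25}. Our proof of
$\omega(S)\ge\nu(S')$ carries over to all $n$ the argument by complementary
slackness and spherical cells that Zhang \cite{Zha26} gives for $n=3$.

For a segment $S=\conv\{\pm B\}$ of matrices, $\omega(S)/\nu(S)$ is
$\E|g^TBg|$ divided by the trace norm of $B$. Its infimum has order
$d^{-1/2}$, and is the reciprocal of the constant in the matrix cube theorem
of Ben-Tal and Nemirovski \cite{BN02}, shown to be sharp in \cite{HKMS19}.
Lemma \ref{lem:PSD} shows that general symmetric sets are worse than
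segments by a factor of order $\sqrt d/\log d$. A lower bound of order
$(\log d)/d$ for sums, with a much smaller leading constant, can be deduced
from the work of Kotowski and Oszmaniec \cite{KO25} on noisy measurements,
which relies on the solution of the Kadison--Singer problem. The use of a
threshold on $(\psi_a^Tg)^2$ is borrowed from hidden state models such as
that of \cite{APBTA07}. We have not determined $\eta(\PSD d)$ exactly for
fixed $d\ge3$.
\end{rem}

\end{document}
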